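# HOW FAR CAN A RISK MAP GO: THE PRICE OF NESTED IMPLEMENTATION AND THE DISTANCE TO CVaR

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

A risk map assigns a one-step coherent functional to each decision point, and an agent acts greedily under the resulting nested valuation. We determine, up to a universal constant, how well the best map for a given decision process can serve any law-invariant coherent objective of nonnegative total cost. The worst-case ratio to the optimum lies between $d/2$ and $\frac{e}{e-1}d$, where $d$ is the multiplicative distance from the objective to the conditional value at risk (CVaR) family. For CVaR itself, adapting one-step CVaR levels to the history achieves the ratio $e/(e-1)$ at every horizon and tail mass, and no smaller constant works. The map needs one budget variable in addition to the state, stage and accumulated cost. Without such memory, the ratio at tail mass $\alpha$ is exactly $1/\alpha$. For entropic value at risk, mean–semideviation and proportional-hazards objectives, even history-dependent maps admit no finite ratio.

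## 1 INTRODUCTION AND POSITIONING

If an agent may choose its risk preference afresh at every decision, which goals can it pursue? Anonymous (2026) separate an *outer objective*, which scores complete episodes, from the *inner functionals* that rank actions. They propose selecting the inner functionals to serve the outer objective. Their three-state construction shows that state dependence can implement a policy that time dependence cannot, within a family of five CVaR bases. Their applications select maps by the CVaR of the episode's return.

This leaves open whether a good map exists at all. The answer does not follow from comparing static and nested risk values. A map tuned to one decision process may value most policies incorrectly and still choose a good one. On the other hand, the map cannot simply prescribe actions. One functional must score every action at a decision point, and the risk premium that rejects one gamble is passed back to all earlier decisions.

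We answer the question for every law-invariant coherent outer objective, with all law-invariant coherent functionals available as inner valuations.

We make three contributions:

- **A classification of outer objectives.** The price of implementation equals the objective's distance to the CVaR family, up to a universal constant. That distance can be read from the objective's values on coin flips.
- **A horizon-free construction for CVaR.** An explicit one-parameter bank of maps comes within $e/(e-1)\approx1.582$ of the optimal episodic CVaR as its discretization is refined. The constant is sharp.
- **The exact cost of sharing.** Maps indexed by state and stage have price $1/\alpha$ for CVaR at tail mass $\alpha$. The largest possible advantage of state-only over time-only maps is also exactly $1/\alpha$.

### 1.1 Positioning in the literature

**Static and nested risk.** We use coherent functionals (Artzner et al., 1999) and their nested composition (Ruszczyński, 2010). Among law-invariant coherent objectives, only the mean and the worst case are themselves time consistent (Kupper & Schachermayer, 2009; Shapiro, 2012). This rigidity already holds in two periods (Beiglböck et al., 2026). Iancu et al. (2015) study how closely nested and static values can agree, uniformly over costs on a fixed tree. Our question concerns the decisions induced by a map that may depend on the costs.

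**Valuations fitted to a problem.** Anonymous (2026) supply our framework. Asamov & Ruszczyński (2015) build problem-specific time-consistent approximations by cutting planes and report close agreement numerically. Shapiro & Li (2026) make a suitably undominated policy time consistent, using functionals that are not law invariant. To our knowledge, neither a horizon-free constant for fitted coherent maps nor a classification of the objectives they can serve was previously known.

**Risk levels and budgets as states.** Static CVaR can be optimized directly by tracking accumulated cost (Bäuerle & Ott, 2011). Chow & Pavone (2013) track a threshold for a nested risk constraint. The decompositions of Pflug & Pichler (2016) and Chow et al. (2015) update a risk level inside an adversarial maximization, so they are not nested valuations under a fixed map. They can return suboptimal policies (Hau et al., 2023; Godbout & Durand, 2025).

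**Borrowed tools.** Our two-stage examples use a device from Hau et al. (2023): a useful intermediate action that no local risk level selects. Averaging over a threshold to obtain $e/(e-1)$ is familiar from randomized ski rental (Karlin et al., 1994). The estimates in Lemma 1 are of a standard kind for fundamental functions of rearrangement-invariant norms (Bennett & Sharpley, 1988).

## 2 THE PRICE OF IMPLEMENTING AN OUTER OBJECTIVE

### 2.1 Valuation, memory and price

An MDP has a finite horizon $H$, finitely many states and actions, and a fixed initial state. Each action draws a nonnegative cost and a next state from a finitely supported law. The law may depend on the stage, which covers discounting. A history $h$ records states, actions and costs, and $h'$ denotes its random successor. Policies are deterministic and may depend on the history. The total cost under $\pi$ is $L^\pi$. Reward problems fit this model by measuring shortfall from an upper bound.

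A *risk functional* is a law-invariant, monotone, translation-equivariant, positively homogeneous and subadditive functional on the bounded variables of a standard atomless probability space. The main example is CVaR at tail mass $\alpha\in(0,1]$:

$$C_\alpha(Y)=\frac1\alpha\int_{1-\alpha}^1F_Y^{-1}(u)\,du=\min_z\Big\{z+\frac1\alpha\mathbb E(Y-z)_+\Big\}.\tag{1}$$

For finitely valued $Y$, the minimum is attained at a value of $Y$ (Rockafellar & Uryasev, 2002). We have $C_1=\mathbb E$, and we write $C_0$ for the essential supremum.

A *risk map* assigns a risk functional $\rho_h$ to every nonterminal history. Set $V(h)=L(h)$ at terminal histories, and otherwise

$$Q(h,a)=\rho_h\big(V(h')\mid h,a\big),\qquad V(h)=\min_aQ(h,a).\tag{2}$$

These values include costs already paid. By translation equivariance, this does not affect action rankings.

**Definition 1 (Implementation).** *A map implements $\pi$ if $\pi(h)$ minimizes $Q(h,\cdot)$ at every nonterminal history.*

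This extends the definition of Anonymous (2026) to histories. A map is *state-time* if $\rho_h$ depends only on the current state and stage. Global, time-only and state-only maps are special cases. A *CVaR map* uses only the functionals (1).

Fix a risk functional $J$ as the outer objective, and let $\mathrm{OPT}=\min_\pi J(L^\pi)$.

**Definition 2 (Price of implementation).** *Taking the supremum over MDPs with $\mathrm{OPT}>0$, define*

$$\operatorname{Price}(J)=\sup_{\text{MDPs}}\ \frac{\min\{J(L^\pi):\ \text{some risk map implements }\pi\}}{\mathrm{OPT}}.$$

The map is chosen with full knowledge of the MDP. Our lower bounds allow the most favorable tie-breaking, and our upper bounds hold under every tie-breaking rule.

### 2.2 Distance to CVaR determines the price

Let $B_p$ be a Bernoulli variable with mean $p$. Define

$$g(p)=J(B_p),\qquad K=\lim_{p\downarrow0}\frac{g(p)}p\in[1,\infty],\qquad d(J)=\frac1{g(1/K)}.\tag{3}$$

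When $K=\infty$, read $g(1/K)$ as $g(0+)$, with $1/0=\infty$. The number $K$ is the weight that $J$ gives to very rare losses. Lemma 1 shows that $d(J)$ is the smallest ratio $b/a$ for which $aC_\alpha\le J\le bC_\alpha$ holds on finitely valued nonnegative variables for some $\alpha\in[0,1]$.

**Theorem 1 (Classification of outer objectives).** *Every risk functional $J$ satisfies*

$$\frac12\,d(J)\ \le\ \operatorname{Price}(J)\ \le\ \frac e{e-1}\,d(J).$$

*If $K=\infty$, the price is exactly $d(J)$. The price is one if and only if $J$ agrees with the mean or with the maximum on finitely valued variables.*

The upper bound rests on the following result.

**Theorem 2 (Sharp horizon-free implementation of CVaR).** *Let $J=C_\alpha$ with $0<\alpha\le1$.*

1. *Every MDP has a CVaR map whose implemented policies all satisfy $C_\alpha(L^\pi)\le\frac e{e-1}\mathrm{OPT}$.*
2. *As $\alpha\downarrow0$, $\operatorname{Price}(C_\alpha)$ tends to $e/(e-1)$. Two-stage MDPs suffice for the lower bound.*

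Section 3 constructs the map. Appendices A–C contain the proofs.

**Mechanism of the lower bound.** A positively homogeneous functional charges the same relative premium for a small gamble as for a large one. We reveal a rare loss through many small fluctuations and offer a large gamble alongside each. Rejecting the gambles forces premiums on the fluctuations. These premiums accumulate until the rare loss is valued as though it were likely. The agent must therefore accept many gambles or pay for an expensive sure alternative. Both choices are costly unless $J$ already treats an event of probability $1/K$ as likely, which is the condition that $d(J)$ be small.

### 2.3 The exact cost of sharing

**Theorem 3 (Price without additional memory).** *Suppose $K<\infty$.*

1. *Restricted to global, time-only, state-only or state-time maps, the price is exactly $K$. The lower bound uses at most two actions per state and costs paid only when the episode ends.*
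2. *The supremum over MDPs of the best time-only outer value divided by the best state-only outer value is exactly $K$.*

Appendix D gives the proof. Since costs arrive only at the end, part 1 also applies to maps that observe accumulated cost. In these examples a Markov policy is nearly optimal, but a risk map needs memory to implement anything comparable. Part 2 follows by placing that memory in the state.

## 3 CONSTRUCTING A NEAR-OPTIMAL RISK MAP

The construction follows a reference policy while it can afford the risk premiums needed to make that policy greedy. A budget records what remains. When the next budget would fall below a threshold $v$, the map leaves the reference policy. Each exit will be charged to the drop in budget that caused it.

### 3.1 A budget for risk premiums

Fix a reference policy $\pi^*$, a mesh $\delta>0$ and a smallest level $\beta\in(0,1)$. Put $\kappa=1/\beta$. Let $D_0$ be a multiple of $\delta$ that exceeds every possible total cost. Define

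$$M(h)=\mathbb E^{\pi^*}[L\mid h],\qquad w_h(u)=\mathbb E\big[(M(h')-u)_+\mid h,\pi^*(h)\big].$$

Let $\bar V$ be the value function of the global map $C_\beta$. Write $Y_{h,a}$ for $\bar V(h')$ conditional on $(h,a)$.

The root has budget $D_0$. At a nonterminal history $h$ with budget $D>M(h)$, set

$$F_h(k)=\min\Big\{D,\ \min_aC_{1/k}(Y_{h,a})\Big\},\qquad1\le k\le\kappa.\tag{4}$$

Let $u(h)$ be the largest positive multiple $u$ of $\delta$ such that

$$u+k\,w_h(u)<F_h(k)\quad\text{for some }k\in[1,\kappa],\tag{5}$$

or zero if there is none. Thus $u(h)<D$. If $u(h)>0$, the successors under $\pi^*(h)$ receive budget $u(h)$. No other histories receive budgets.

By (1), $F_h$ is a minimum of finitely many affine functions with nonnegative slopes and intercepts. Extend it by $F_h(k)=kF_h(1)$ on $[0,1]$ and by $F_h(k)=F_h(\kappa)$ on $[\kappa,\infty)$. The extension is concave and nondecreasing. Choose $0=k_0<k_1=1<\dots<k_n=\kappa<k_{n+1}=\infty$ so that

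$$F_h(k)=z_j+\mu_jk\qquad\text{between }k_j\text{ and }k_{j+1}.$$

Concavity gives

$$0=z_0\le\dots\le z_n=F_h(\kappa),\qquad F_h(1)=\mu_0\ge\dots\ge\mu_n=0.$$

For $v>0$, let $j(v)$ be the largest index with $z_j<v$, and write $\mu_h(v)=\mu_{j(v)}$.

### 3.2 Continue or exit

Making a history *neutral* means using $\mathbb E$ there and at all its descendants. Making it *cautious* means using $C_\beta$ in the same way.

For $v\in(0,D_0]$, define the map $\rho^v$ from the root, which is *active*. At an active nonterminal history $h$ with budget $D$, apply the first rule that fits.

1. **Budget exceeded.** If $M(h)\ge D$, make $h$ neutral.
2. **Continue.** If $v\le u(h)$, use $C_{1/k}$ at $h$, where $k$ satisfies (5) for $u(h)$. Successors under $\pi^*(h)$ are active. All other successors are cautious.
3. **Exit.** Let $j=j(v)$. If $j=0$, make $h$ neutral. If $j=n$, make $h$ cautious. Otherwise use $C_{1/k}$ with $k=(k_j+k_{j+1})/2$, and make all successors cautious.

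Every active history has budget at least $v$, and all levels lie in $[\beta,1]$.

**Proposition 1 (Tail comparison).** *There is a function $U\ge0$ on $(0,D_0]$, nonincreasing on each interval $((i-1)\delta,i\delta]$, with the following properties. Every policy implemented by $\rho^v$ satisfies*

$$\mathbb E(L^\pi-v)_+\le U(v)+\beta v,$$

*and for every $\eta\in(0,D_0)$,*

$$\int_\eta^{D_0}\frac\eta{v^2}\,U(v)\,dv\ \le\ \mathbb E(L^{\pi^*}-\eta)_++H\delta.\tag{6}$$

The horizon enters only through the rounding error.

### 3.3 Select the threshold by the outer objective

**Proposition 2 (A sufficient bank).** *For each $\alpha\in(0,1]$, some $v\in\{\delta,2\delta,\dots,D_0\}$ ensures that every policy implemented by $\rho^v$ satisfies*

$$C_\alpha(L^\pi)\le\Big(1+\frac\beta\alpha\Big)\left[\frac e{e-1}\Big(C_\alpha(L^{\pi^*})+\frac{H\delta}\alpha\Big)+\delta\right].$$

Evaluating one greedy policy per threshold and keeping the best therefore attains this bound.

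**Memory and computation.** Suppose costs are integers with total at most $B$. A CVaR-optimal reference policy can be computed as a function of stage, state and accumulated cost (Bäuerle & Ott, 2011). The same variables then determine $M$ and $\bar V$. The map needs one more register, holding a budget or one of the labels neutral and cautious. Condition (5) need only be tested at the breakpoints of $F_h$. Building and evaluating the bank thus takes a number of arithmetic operations polynomial in the model size, $H$, $B$ and $1/\delta$.

## 4 CONSEQUENCES FOR STANDARD OBJECTIVES

### 4.1 Which objectives can a map serve?

Table 1: Consequences of Theorems 1 and 3. In every row, $K$ is also the price of state-time maps.

| Outer objective | $g(p)$ | $K$ | $d$ | Price with memory |
|---|---|---|---|---|
| $C_\alpha$ | $\min(p/\alpha,1)$ | $1/\alpha$ | $1$ | below $1.59$ |
| Expectile, $\frac12\le\tau<1$ | $\frac{Kp}{Kp+1-p}$ | $\frac\tau{1-\tau}$ | $2-1/K$ | below $3.17$ |
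| Expected maximum of $n$ independent copies | $1-(1-p)^n$ | $n$ | at most $\frac e{e-1}$ | below $2.51$ |
| $(1-\lambda)\mathbb E+\lambda C_\alpha$ | $(1-\lambda)p+\lambda\min(p/\alpha,1)$ | $1-\lambda+\frac\lambda\alpha$ | $\frac K{\lambda K+1-\lambda}$ | $\Theta(\min\{K,1/\lambda\})$ |
| Proportional hazards, $0<\gamma<1$ | $p^\gamma$ | $\infty$ | $\infty$ | $\infty$ |
| Mean plus $c$ upper semideviations of order two, $0<c\le1$ | $p+c(1-p)\sqrt p$ | $\infty$ | $\infty$ | $\infty$ |

For entropic value at risk with tail parameter $\alpha\in(0,1)$, $g(p)$ is the largest $q$ with $\mathrm{KL}(B_q\|B_p)\le\ln(1/\alpha)$ (Ahmadi-Javid, 2012). This has order $1/\ln(1/p)$ as $p\downarrow0$, so the price is again infinite.

Averaging objectives can raise the price without bound. The mean and $C_\alpha$ each have price below $1.59$, while their mixture with $\lambda=\sqrt\alpha$ has price of order $\alpha^{-1/2}$.

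### 4.2 Which axiom causes the obstruction?

A spectral objective is a mixture $J=\int C_\alpha\,\nu(d\alpha)$ for a probability measure $\nu$ on $[0,1]$. For these objectives, the whole price comes from positive homogeneity of the inner functionals.

**Proposition 3 (Dropping homogeneity).** *Let $J$ be spectral. Allow inner functionals that are law invariant, monotone, translation equivariant, convex and zero at zero. Then every MDP has a map that implements only optimal policies and depends only on stage, state and accumulated cost.*

Appendix E proves this by the standard device of composing certainty equivalents.

## 5 DISCUSSION AND CONCLUSION

Selecting a coherent risk map carries a constant-factor guarantee exactly when the outer objective is within a constant factor of a CVaR. For such objectives, plain one-step CVaRs suffice. A guarantee uniform in the tail mass requires additional memory, and one budget variable provides it. For objectives far from the CVaR family, neither richer law-invariant coherent functionals nor more memory removes the loss.

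These are worst-case statements about capacity. The construction uses the model and a reference policy, so it is not a faster way to optimize CVaR, and its levels range over an interval rather than five fixed bases. We have not determined the exact price for general $J$ or for $C_\alpha$ at fixed $\alpha\in(0,1)$. Learning the budget from samples and executing it with an approximate critic also remain open.

## AI USE STATEMENT

An AI system derived the results and wrote the text. The proofs have not been machine-checked.

## REPRODUCIBILITY STATEMENT

No result relies on experiments. Section 3 specifies the maps, and the appendices specify every example and give the proofs.

## A ELEMENTARY PROPERTIES OF RISK FUNCTIONALS

We use one published fact beyond (1). Every risk functional satisfies

$$\rho(\mathbb E[Y\mid\mathcal G])\le\rho(Y)\tag{7}$$

for every sub-$\sigma$-field $\mathcal G$ (Föllmer & Schied, 2016, Section 4.5). The continuity hypothesis there is automatic by Jouini et al. (2006). In particular, $\rho\ge\mathbb E$. Backward induction then gives, for every implemented policy,

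$$V(h)\ge\mathbb E^\pi[L\mid h].\tag{8}$$

**Lemma 1 (Comparison with CVaR).** *The limit $K$ in (3) exists. For finitely valued $Y\ge0$:*

1. *If $Y\ge Z\ge0$ and $\Pr(Z>0)\le p$, then $J(Y)\ge\frac{g(p)}p\mathbb EZ$.*
2. *$C_{1/K}(Y)/d(J)\le J(Y)\le C_{1/K}(Y)$.*

*If $aC_\alpha\le J\le bC_\alpha$ on all such variables and $a>0$, then $b/a\ge d(J)$.*

*Proof.* Let $A$ be an event of probability $p$ on which $Y$ takes its largest values. Then $\mathbb E[Y\mid\mathbf 1_A]\ge C_p(Y)\mathbf 1_A$, so (7) gives

$$J(Y)\ge g(p)\,C_p(Y).\tag{9}$$

Part 1 follows because $C_p(Y)\ge C_p(Z)=\mathbb EZ/p$. Taking $Y=B_q$ with $q<p$ shows that $g(p)/p$ is nonincreasing. Hence $K$ exists and $g(p)\le Kp$.

The lower bound in part 2 is (9) at $p=1/K$, or its limit as $p\downarrow0$. The upper bound is immediate when $K=\infty$. Otherwise, write a finitely valued $Z\ge0$ as a nonnegative combination of indicators. Subadditivity gives $J(Z)\le K\mathbb EZ$. Thus $J(Y)\le z+K\mathbb E(Y-z)_+$ for every $z$, and (1) applies.

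For the last claim, constants show that $b\ge1$. If $\alpha>0$, then $K\le b/\alpha$, so

$$g(1/K)\ge g(\alpha/b)\ge g(\alpha)/b\ge a/b.$$

If $\alpha=0$, then $g\ge a\ge a/b$ throughout $(0,1]$. □

**Lemma 2 (Two-outcome valuation).** *Let $Y$ equal $y_1$ with probability $p$ and $y_0$ otherwise. If $p\le\tilde p\le\rho(B_p)$, then $\rho(Y)\ge\tilde py_1+(1-\tilde p)y_0$.*

*Proof.* If $y_1\ge y_0$, use $\rho(Y)=y_0+(y_1-y_0)\rho(B_p)$. Otherwise use $\rho(Y)\ge\mathbb EY$ and $p\le\tilde p$. □

## B FORMAL PROOF OF THE IMPLEMENTATION GUARANTEE

### B.1 Cautious continuations and exits

**Lemma 3 (Cautious continuation).** *If $h$ is cautious and $v>0$, every implemented policy satisfies*

$$\mathbb E[(L-v)_+\mid h]\le(\bar V(h)-v)_++\beta v.$$

*Proof.* Let $f(x)=\max(\beta x,x-v)$, whose slopes lie in $[\beta,1]$. For a greedy action, write $Y=Y_{h,a}$. By (1), $\bar V(h)=z+\mathbb E(Y-z)_+/\beta$ for some $z\le\bar V(h)$. Hence

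$$\mathbb Ef(Y)\le f(z)+\mathbb E(Y-z)_+=f(z)+\beta(\bar V(h)-z)\le f(\bar V(h)).$$

Iterating gives $\mathbb E[f(L)\mid h]\le f(\bar V(h))$. Finally, $(x-v)_+\le f(x)\le(x-v)_++\beta v$ for $x\ge0$. □

**Lemma 4 (Exit).** *If $\rho^v$ exits at $h$ with budget $D$, then $V(h)\le D$, and every implemented policy satisfies*

$$\mathbb E[(L-v)_+\mid h]\le\mu_h(v)+\beta v.$$

*Proof.* Put $j=j(v)$, so that $z_j<v\le D$.

If $j=0$, then $V(h)$ is the minimum expected cost from $h$, and every implemented policy attains it. This minimum is at most $M(h)<D$. It is also at most $\min_a\mathbb EY_{h,a}$, because $\bar V$ dominates the risk-neutral value function. Thus $\mathbb E[L\mid h]=V(h)\le F_h(1)=\mu_0$.

If $j=n$, then $F_h(\kappa)=z_n<D$. Therefore $V(h)=\bar V(h)=z_n<v$, and Lemma 3 applies.

Otherwise let $k$ be the chosen midpoint. The $j$th piece of $F_h$ is either strictly increasing or constantly equal to $z_j<D$. In both cases $F_h(k)<D$, so $V(h)=F_h(k)$. For any greedy action $a$, (1) supplies $z$ with

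$$z+k\,\mathbb E(Y_{h,a}-z)_+=F_h(k).$$

As a function of $k$, the left side is affine and dominates $F_h$ on $[1,\kappa]$. It touches the $j$th piece at an interior point, so it coincides with that piece. Hence $z=z_j$ and $\mathbb E(Y_{h,a}-z_j)_+=\mu_j$. Since $z_j<v$, applying Lemma 3 at the successors proves the claim. □

### B.2 Values and tails of implemented policies

For a history $h$ with budget $D$ and for $0<v\le D$, define $U_h(v)$ by the first applicable line:

$$U_h(v)=\begin{cases}M(h),&M(h)\ge D,\\ (L(h)-v)_+,&h\text{ terminal},\\ \mathbb E[U_{h'}(v)\mid h,\pi^*(h)],&v\le u(h),\\ \mu_h(v),&v>u(h).\end{cases}$$

Budgets are multiples of $\delta$, and $\mu_h$ is nonincreasing. By induction, $U_h$ is nonnegative and is nonincreasing on each interval $((i-1)\delta,i\delta]$.

**Lemma 5 (Active histories).** *If $h$ is active under $\rho^v$ with budget $D$, then $V(h)\le\max(D,M(h))$. Every implemented policy satisfies $\mathbb E[(L-v)_+\mid h]\le U_h(v)+\beta v$.*

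*Proof.* Use backward induction. At terminal histories $V=L=M$, and both claims hold. Under rule 1, $\mathbb E[L\mid h]=V(h)\le M(h)$. Rule 3 is covered by Lemma 4.

Under rule 2, write $u=u(h)$. Induction gives $(V(h')-u)_+\le(M(h')-u)_+$ at the active successors. By (1) and (5),

$$Q(h,\pi^*(h))\le u+k\,w_h(u)<F_h(k)\le D.$$

Every other action has cautious successors, so its score is $C_{1/k}(Y_{h,a})\ge F_h(k)$. Thus $\pi^*(h)$ is the only greedy action. Averaging the inductive tail bounds completes the step. □

### B.3 Charging exits to the budget

**Lemma 6 (Integrated exit cost).** *Let $h$ be nonterminal with budget $D>M(h)$. For every $x>0$ with $x\ge u(h)$,*

$$\int_x^\infty\frac x{v^2}\,\mu_h(v)\,dv\le w_h(x)+\delta.$$

*Proof.* Put $\omega=w_h(x)+\delta$, and let $x^+$ be the smallest multiple of $\delta$ strictly above $x$. Since $x^+>u(h)$, it fails (5). For $k\in[1,\kappa]$, therefore,

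$$F_h(k)\le x^++k\,w_h(x^+)\le x+k\omega.\tag{10}$$

The bound $F_h(k)\le x+k\omega$ extends to all $k\ge0$ by the definition of the extension of $F_h$.

If $x\ge z_n$, the integral vanishes. Otherwise choose $j$ with $z_j\le x<z_{j+1}$, and put $k=k_{j+1}$. Continuity of $F_h$ at $k$ gives

$$\mu_j-\mu_{j+1}=\frac{z_{j+1}-z_j}k\le\frac{z_{j+1}}k.$$

The function $\mu_h$ equals $\mu_j$ on $(x,z_{j+1}]$ and is at most $\mu_{j+1}$ afterwards. The weight $x/v^2$ has total mass one on $(x,\infty)$. The integral is thus at most

$$\mu_{j+1}+(\mu_j-\mu_{j+1})\Big(1-\frac x{z_{j+1}}\Big)\le\mu_{j+1}+\frac{z_{j+1}-x}k=\frac{F_h(k)-x}k\le\omega.\qquad\square$$

Write $W_h(\eta)=\mathbb E^{\pi^*}[(L-\eta)_+\mid h]$. The second term in the next inequality is a reserve that pays for the parent's exits.

**Lemma 7 (Budget invariant).** *If $h$ is at stage $t$ with budget $D$ and $0<\eta<D$, then*

$$\int_\eta^D\frac\eta{v^2}\,U_h(v)\,dv+\frac\eta D\,(M(h)-D)_+\ \le\ W_h(\eta)+(H-t)\delta.$$

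*Proof.* Use backward induction. If $M(h)\ge D$, the left side equals

$$M(h)\Big(1-\frac\eta D\Big)+\frac\eta D\,(M(h)-D)=M(h)-\eta\le W_h(\eta).$$

Assume $M(h)<D$, so that the reserve vanishes. If $h$ is terminal, the integral is at most $(L(h)-\eta)_+=W_h(\eta)$.

Let $h$ be nonterminal, and write $u=u(h)$. If $\eta\ge u$, Lemma 6 bounds the integral by $w_h(\eta)+\delta$. Jensen's inequality gives $w_h(\eta)\le W_h(\eta)$, which proves this case.

If $\eta<u$, average the induction hypothesis over the successors under $\pi^*(h)$. Their budget is $u$, so

$$\int_\eta^u\frac\eta{v^2}\,U_h(v)\,dv\le W_h(\eta)-\frac\eta u\,w_h(u)+(H-t-1)\delta.$$

Lemma 6 at $x=u$ gives

$$\int_u^D\frac\eta{v^2}\,U_h(v)\,dv\le\frac\eta u\,(w_h(u)+\delta).$$

Adding these inequalities cancels $w_h(u)$ and proves the claim. □

### B.4 Conclusion of the upper bounds

*Proof of Proposition 1.* Take $U=U_h$ at the root, and apply Lemmas 5 and 7. □

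*Proof of Proposition 2.* For each map in the bank, take the largest $C_\alpha(L^\pi)$ among its implemented policies. Let $R$ be the smallest of these numbers, and put $R'=R/(1+\beta/\alpha)-\delta$. Then $R'<D_0$.

Round any $v\in(0,D_0]$ up to a multiple $v^+$ of $\delta$. By (1) and Proposition 1,

$$R\le v^++\frac{U(v^+)+\beta v^+}\alpha\le\Big(1+\frac\beta\alpha\Big)\Big(v+\delta+\frac{U(v)}\alpha\Big).$$

Thus $U(v)\ge\alpha(R'-v)_+$. For $0<\eta<R'$, we have

$$\int_\eta^{R'}\frac{\eta(R'-v)}{v^2}\,dv=R'-\eta-\eta\ln\frac{R'}\eta.$$

Substituting into (6) gives

$$R'-\eta\ln\frac{R'}\eta\le\eta+\frac{\mathbb E(L^{\pi^*}-\eta)_++H\delta}\alpha.\tag{11}$$

Since $\eta\ln(R'/\eta)\le R'/e$, the right side is at least $(1-1/e)R'$. That lower bound is immediate for positive $\eta\ge R'$. Because $L^{\pi^*}\ge0$, taking the infimum over $\eta>0$ yields

$$(1-1/e)R'\le C_\alpha(L^{\pi^*})+H\delta/\alpha.\qquad\square$$

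*Proof of Theorem 2, part 1.* Define $R^*$ in the same way as $R$, using all CVaR maps. The minimum is attained because the MDP has finitely many policies. Since $R^*\le R$, choosing $\pi^*$ optimal and letting $\delta,\beta\downarrow0$ in Proposition 2 gives $R^*\le\frac e{e-1}\mathrm{OPT}$. □

The left side of (11) increases with $R'$ for $R'\ge\eta$. The same limit therefore gives, for any reference policy and $0<\eta<R^*$,

$$R^*-\eta\ln\frac{R^*}\eta\le\eta+\frac1\alpha\mathbb E(L^{\pi^*}-\eta)_+.\tag{12}$$

## C OBSTRUCTIONS FOR ARBITRARY RISK MAPS

In the examples below, an episode that ends early moves to a costless absorbing state.

### C.1 A slowly revealed loss

**Lemma 8 (Accumulating premiums).** *Let $p\in(0,1/2]$, $r\in(0,1)$ and $K_p=g(p)/p$. Then*

$$\operatorname{Price}(J)\ge\frac c{g(r)},\qquad\text{where }c=\frac{K_pr}{1+K_pr}.$$

*Proof.* Fix $\varepsilon\in(0,1/4)$, and put $\theta=1+\varepsilon^2$ and $\tilde p=\theta p<1$.

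*The MDP.* At the root, Quit ends the episode at cost $c$, and Enter moves to position $x=r$. Each position offers two actions:

- Try multiplies $x$ by $\tilde p/p$ with probability $p$ (a success), and by $(1-\tilde p)/(1-p)$ otherwise.
- Gamble ends the episode at cost $(1-\varepsilon)xB_p/p$.

If $x\ge1$, or after $T$ tries, the episode ends at cost $x$.

Let $\tilde P$ be the law under which tries succeed with probability $\tilde p$. Then $x/r$ is the likelihood ratio of $\tilde P$ to the true law. Under $\tilde P$, $\ln x$ has positive drift. Choose $T$ so that always trying reaches $x\ge1$ with $\tilde P$-probability at least $1-\varepsilon$.

*A good policy.* Entering and always trying gives $L\in[0,\theta]$ with mean $r$. This variable is distributed as a conditional expectation of $\theta B_{r/\theta}$. By (7),

$$\mathrm{OPT}\le\theta g(r/\theta)\le\theta g(r).$$

*Implemented policies.* Fix a map and an implemented policy $\pi$ that enters. At a history $h$ after entry and before any gamble, let $\sigma(h)$ be the conditional $\tilde P$-probability that $\pi$ never gambles. Let $\chi(h)\le\sigma(h)$ be the conditional $\tilde P$-probability that it never gambles and reaches $x\ge1$. Changing measure at the final position gives

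$$\mathbb E^\pi[L\mid h]=x\,(1-\varepsilon+\varepsilon\sigma(h)).$$

Suppose $\pi$ tries at $h$ and $\sigma(h)>\varepsilon$. Gamble scores at least $V(h)$, so (8) implies

$$(1-\varepsilon)x\,\frac{\rho_h(B_p)}p\ge x(1-\varepsilon+\varepsilon^2).$$

Thus $\rho_h(B_p)\ge\tilde p$, and Lemma 2 gives $V(h)\ge\tilde{\mathbb E}[V(h')\mid h]$.

We claim that $V(h)\ge\chi(h)-\varepsilon$. This is immediate if $\chi(h)\le\varepsilon$ or $x\ge1$. In the remaining case $\pi$ tries at $h$ and $\sigma(h)>\varepsilon$, so the preceding inequality completes a backward induction.

At entry, $\chi\ge\sigma-\varepsilon$ by the choice of $T$. Also $V\le c$ there, because Enter is greedy. Hence $\sigma\le c+2\varepsilon$.

Let $Z$ be the cost paid through Gamble. Then $\Pr(Z>0)\le p$, and the same change of measure gives $\mathbb EZ=(1-\varepsilon)r(1-\sigma)$. By Lemma 1,

$$J(L^\pi)\ge(1-\varepsilon)K_pr\,(1-c-2\varepsilon).$$

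A policy that quits has value $c=K_pr(1-c)$. Letting $\varepsilon\downarrow0$ proves the lemma. □

### C.2 Two-stage obstructions

*Proof of Theorem 2, part 2.* Fix $n\ge1$, $\alpha\le1/(n+1)$ and $\varepsilon\in(0,1)$. Put

$$p=\varepsilon\alpha,\qquad c_i=e^{i/n},\qquad m_i=(n+1)\alpha(c_i-c_{i-1}).$$

The root moves uniformly to a state $i\in\{0,\dots,n\}$. State $0$ has the sure cost $c_0=1$. Every other state offers three actions.

| Action | Cost |
|---|---|
| Sure | $c_i$ |
| Gamble | $m_iB_p/p$ |
| Hedge | $1+\varepsilon+(1-1/c_i)\,m_iB_p/p$ |

Under any risk functional, Hedge scores $\varepsilon$ more than the average of Sure and Gamble with weights $1/c_i$ and $1-1/c_i$. It is therefore never implemented.

For an implemented policy, let $j\ge0$ be the largest state in which it pays the sure cost. Consider the event that a gamble in a state above $j$ incurs its loss. Its probability is at most $p$. Complete it to an event of probability $\alpha$ using part of state $j$. The mean cost on this event is a lower bound for $C_\alpha$, so

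$$C_\alpha(L^\pi)\ge\sum_{i>j}(c_i-c_{i-1})+(1-\varepsilon)c_j\ge(1-\varepsilon)e.$$

For the policy that always hedges, (1) at $z=1+\varepsilon$ gives

$$\mathrm{OPT}\le1+\varepsilon+\sum_{i=1}^n\Big(1-\frac1{c_i}\Big)(c_i-c_{i-1})=e+\varepsilon-n(1-e^{-1/n}).$$

Let $\varepsilon\downarrow0$. As $\alpha\downarrow0$ we may take $n\to\infty$, and the resulting lower bound tends to $e/(e-1)$. Part 1 supplies the matching upper bound. □

**Lemma 9 (Failure of exact implementation).** *If $1<K<\infty$, then $\operatorname{Price}(J)>1$.*

*Proof.* Put $a=3+1/K<4$, and choose $\varepsilon>0$ with $\varepsilon+a/4<1$. With probability $1-q$, the episode costs one. Otherwise the agent chooses among the costs $2$, $aB_{1/2}$ and $1+\varepsilon+(a/2)B_{1/2}$. The third action scores $\varepsilon$ more than the average of the first two, so it is never implemented.

As $q\downarrow0$, the first action gives $J=1+g(q)=1+Kq+o(q)$. For the second, the conditional mean off the event $\{L=a\}$ is $m=(1-q)/(1-q/2)$. By (7),

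$$J\ge m+(a-m)g(q/2)=1+Kq+o(q).$$

For the third, Lemma 1 and (1) give $J\le1+Kq(\varepsilon+a/4)$. This is strictly smaller than both other values for small $q$. □

### C.3 Conclusion of the classification

*Proof of Theorem 1.* Suppose $K<\infty$, and let $\pi^*$ minimize $J$. Apply Theorem 2 with $\alpha=1/K$. By Lemma 1, every policy implemented by the resulting map satisfies

$$J(L^\pi)\le C_{1/K}(L^\pi)\le\frac e{e-1}C_{1/K}(L^{\pi^*})\le\frac e{e-1}\,d(J)\,\mathrm{OPT}.$$

If $1<K<\infty$, Lemma 8 with $r=1/K$ and $p\downarrow0$ gives the lower bound $d(J)/2$. Lemma 9 shows that the price exceeds one. If $K=1$, Lemma 1 gives $J=\mathbb E$ on finitely valued variables, and both the price and $d(J)$ equal one.

Suppose $K=\infty$. Letting $p\downarrow0$ and then $r\downarrow0$ in Lemma 8 gives $\operatorname{Price}(J)\ge d(J)$. Conversely, every policy implemented by the global map $C_0$ minimizes the largest possible cost. Hence

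$$J(L^\pi)\le C_0(L^\pi)\le C_0(L^{\pi^*})\le d(J)\,\mathrm{OPT}.$$

In this case, Lemma 1 shows that $d(J)=1$ exactly when $J=C_0$ on finitely valued variables. □

## D FORMAL PROOF OF THE COST OF SHARING

The global expectation map belongs to all four classes in Theorem 3. Its policies satisfy

$$J(L^\pi)\le K\,\mathbb EL^\pi\le K\,\mathbb EL^{\pi^*}\le K\,\mathrm{OPT}.$$

This proves the upper bounds in both parts.

### D.1 The MDP family

Fix $\varepsilon\in(0,1/4)$. Choose $p\le1/2$ with $g(p)/p\ge(1-\varepsilon)K$, and put $\theta=1+\varepsilon^2$, $\tilde p=\theta p$ and $G=2K/\varepsilon$. Choose integers $\ell$ and $T$, and then $q$, so that

$$2KG\theta^{-\ell}\le\varepsilon,\qquad T\ge2p^{-\ell}\ln(1/\varepsilon),\qquad q=\frac2{T\tilde p^{\,\ell}}\le1.$$

At the root, Quit ends the episode at cost $K$. Enter starts $T$ rounds, each lasting $\ell+1$ stages. A round has $\ell$ successive trial states, each with two actions:

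- Try advances with probability $p$. Otherwise the agent waits until the round ends.
- Gamble ends the episode at cost $(1-\varepsilon)B_p/p$.

After $\ell$ successes, a hazard ends the episode at cost $G$ with probability $q$. An episode that completes all rounds costs one.

If the agent always tries, it pays $G$ with probability at most $Tqp^\ell=2\theta^{-\ell}\le\varepsilon$. For this policy,

$$K\,\mathbb E(L-1)_+\le\varepsilon.\tag{13}$$

Lemma 1 and (1) give $\mathrm{OPT}\le1+\varepsilon$.

### D.2 Uniform obstruction for state-time maps

**Lemma 10.** *In this MDP, every policy implemented by a state-time map satisfies $J(L^\pi)\ge(1-4\varepsilon)K$.*

*Proof.* Before the episode ends, action scores depend only on state and stage. Let $\pi^\circ$ try whenever Try is greedy, and gamble otherwise. Sample independent coins for all rounds in advance. Let $A_i$ be the event that the coins of round $i$ would lead $\pi^\circ$ to gamble if it began that round. Put $\sigma=\prod_i(1-\Pr(A_i))$.

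*Case $\sigma\le\varepsilon$.* After entry, $\pi^\circ$ gambles with probability at least $1-2\varepsilon$, since the hazard intervenes with probability at most $\varepsilon$. On the same coins, every implemented policy that enters gambles no later than $\pi^\circ$. Lemma 1 gives

$$J(L^\pi)\ge(1-\varepsilon)^2(1-2\varepsilon)K\ge(1-4\varepsilon)K.$$

A policy that quits has value $K$.

*Case $\sigma>\varepsilon$.* Call a round *clean* if Try is greedy at all its trial states. Every other round has $\Pr(A_i)\ge p^\ell$. There are therefore at most $p^{-\ell}\ln(1/\varepsilon)\le T/2$ rounds that are not clean.

From a trial state in a clean round, $\pi^\circ$ avoids gambling with probability at least $\sigma$. It then pays at least one, while gambling has mean cost $1-\varepsilon$. By (8), $V\ge1-\varepsilon+\varepsilon^2$ at that state. Gamble scores at least $V$, so the functional there satisfies $\rho(B_p)\ge\tilde p$.

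Let $\tilde P$ change the success probability to $\tilde p$ in clean rounds only. Apply Lemma 2 at those trials and $\rho\ge\mathbb E$ elsewhere. Backward induction shows that Enter scores at least the $\tilde P$-expected cost of $\pi^\circ$.

Under $\tilde P$, no $A_i$ occurs with probability $\sigma$. Independently, the coins of some clean round trigger the hazard with probability at least

$$1-(1-2/T)^{T/2}\ge1-1/e.$$

When both events occur, the episode costs $G$. Enter therefore scores more than $G\varepsilon/2=K$. Every implemented policy quits and has value $K$. □

### D.3 Conclusion of the sharing theorem

*Proof of Theorem 3.* Lemma 10 gives a ratio of at least $(1-4\varepsilon)K/(1+\varepsilon)$. Letting $\varepsilon\downarrow0$ proves part 1.

For part 2, unroll this MDP so that its states are its histories. A time-only map has the same scores as before. Lemma 10 still applies, since it allows history-dependent tie-breaking. State-only maps now include every history-dependent map.

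Use always trying as the reference policy, with $\alpha=1/K$ and $\eta=1$. By (12) and (13), either $R^*\le1$ or $R^*-\ln R^*\le1+\varepsilon$. Hence $R^*\le1+o(1)$ as $\varepsilon\downarrow0$. Since $J\le C_{1/K}$, the best state-only outer value is at most $1+o(1)$. The best time-only value is at least $(1-4\varepsilon)K$. □

## E EXACT IMPLEMENTATION WITHOUT HOMOGENEITY

*Proof of Proposition 3.* Let $p_0$ be the smallest positive probability of a complete history under any policy. For $\alpha\le p_0$, $C_\alpha(L^\pi)=C_0(L^\pi)$ for every policy. We may therefore assume that $\nu$ is supported on $[p_0,1]$.

Let $\pi^*$ be optimal, and let $\eta_\alpha$ be a quantile of $L^{\pi^*}$ attaining the minimum in (1). Define

$$\varphi_0(x)=\int\Big(\eta_\alpha+\frac{(x-\eta_\alpha)_+}\alpha\Big)\,\nu(d\alpha).$$

Then $\mathbb E\varphi_0(L^\pi)\ge J(L^\pi)$, with equality at $\pi^*$. Every minimizer of $\mathbb E\varphi_0(L^\pi)$ is thus optimal for $J$. Since there are finitely many policies, the same holds for $\varphi(x)=\varphi_0(x)+\varepsilon x$ when $\varepsilon>0$ is small. This $\varphi$ is a convex increasing bijection of $\mathbb R$.

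Set $V^\circ(h)=\varphi^{-1}\big(\min_\pi\mathbb E^\pi[\varphi(L)\mid h]\big)$. It depends only on stage, state and accumulated cost. Define $\rho_h(Y)$ as the unique $m$ satisfying

$$\mathbb E\,\varphi\big(Y-m+V^\circ(h)\big)=\varphi\big(V^\circ(h)\big).$$

This is a shortfall functional (Föllmer & Schied, 2016, Section 4.9). It is law invariant, monotone, translation equivariant and zero at zero. It is convex because the set $\{Y:\rho_h(Y)\le0\}$ is convex.

The Bellman equation for $\mathbb E\varphi(L)$ gives $\rho_h(V^\circ(h')\mid h,a)\ge V^\circ(h)$, with equality exactly for its optimal actions. Backward induction in (2) therefore yields $V=V^\circ$. Every implemented policy minimizes $\mathbb E\varphi(L)$, and hence minimizes $J$. □
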